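# Same limit, different fates: the discrete-time origins of the replicator dynamics disagree at every small step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intra-species competition, pairwise proportional imitation and exponential weights all reduce to the replicator dynamics as the step size vanishes. We show that this common limit does not determine their long-run behavior, however small the step. Specifically, (*i*) in one symmetric $20\times20$ game, the replicator dynamics converge to a single equilibrium from every interior state, while for every sufficiently small step the three models converge to three other, distinct equilibria from almost every state; (*ii*) any subset of the models can be Li–Yorke chaotic for all small steps while the others, and the replicator dynamics, converge from every interior state; and (*iii*) in one $14\times14$ game, every smooth payoff-to-fitness map leads away from the equilibrium selected by the replicator dynamics.

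## 1. Introduction

The replicator dynamics of Taylor and Jonker [18] are usually justified as an approximation of a process that runs in discrete time. In biology this process is reproduction across generations, in economics it is imitation, and in online learning it is the exponential weights algorithm. The approximation is accurate on bounded time intervals, but it is mostly used to draw conclusions about the long run.

Falniowski and Mertikopoulos [11] asked how far such conclusions can be trusted. In $2\times2$ congestion games, they proved that the biological model always converges, whereas the other two can be chaotic. These discrepancies require a large step size $\delta$. Below an explicit threshold, all three models converge to the same equilibrium as the replicator dynamics. This leaves open the regime in which the approximation is meant to apply:

> *Suppose that the replicator dynamics converge to the same equilibrium from every interior state, and that the step is as small as we please. Must the discrete-time models reach this equilibrium? Must they at least agree with one another?*

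**Our contributions.** Both answers are negative, already for random matching in symmetric two-player games.

1. The four dynamics can converge to four different pure equilibria with arbitrary prescribed payoffs (Theorem 1). The game does not depend on $\delta$, and the exceptional initial states lie in explicit subspaces of codimension two.
2. The four equilibria can be replaced by four unrelated subgames (Theorem 2). As a consequence, each of the eight assignments of convergence or chaos to the three models occurs for all small $\delta$ (Theorem 3). In particular, the biological model can be the only chaotic one, which reverses the picture in [11].
3. No other smooth way of converting payoffs into fitness restores agreement with the replicator dynamics (Theorem 4).

The hardest pair to separate is competition and imitation. Both are Euler schemes for the same vector field, and they differ only by a state-dependent rescaling of the step. We cancel their common second-order effect and amplify a third-order one.

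**Related work.** The chaos in [5, 9, 11, 17] is produced by large steps. Dekel and Scotchmer [10] showed that a strategy dominated by a mixture can survive in the biological model, and Cabrales and Sobel [7] showed that this effect disappears for small steps. The closest results that hold for every step size concern zero-sum games, where discrete orbits drift to the boundary [1, 2] and can be Lyapunov chaotic [8]. In those games the replicator dynamics cycle, so they select no equilibrium either. On the positive side, attractors and chain-recurrent sets are upper semicontinuous under discretization [4]. Binmore and Samuelson [6] showed that an exogenous drift can decide what happens near a component of equilibria. Here the only source of drift is the discretization.

The construction borrows several known ideas: Lotka–Volterra coordinates and the Hopf bifurcation in cyclic four-strategy games [14], permanence via average Lyapunov functions [12, 14], and the cost of fluctuations in multiplicative growth [15]. The count of revolutions in Section 4.5 is in the spirit of [3]. The geometric growth of sojourn times near a heteroclinic cycle, used in Section 4.6, is classical [13].

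**Notation.** A prime denotes the value after one step, and $\Delta w=w'-w$. A sum over time written without limits runs over all steps before the current one. For a positive vector $y$, we write $|y|$ for the sum of its entries. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and the positive constants $c,C$ refer to large times. Unless stated otherwise, they may depend on the game, on $\delta$ and on the initial state.

## 2. Preliminaries

A continuum of agents is randomly matched to play a symmetric game with payoff matrix $M$. The state $x$ lies in the unit simplex, strategy $i$ earns $u_i(x)=(Mx)_i$, and the mean payoff is $u(x)=x\cdot Mx$. The game is *zero-sum* if $M$ is antisymmetric. The replicator dynamics are

$$\dot x_i=x_i\,[u_i(x)-u(x)].\tag{RD}$$

Our games have the form $M_{ij}=A_{ij}+\chi_j$, where the row of $A$ belonging to a reference strategy $o$ vanishes. For an interior state, define the *weights*, their total, and the *growth rates* by

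$$z_i=x_i/x_o,\qquad Z=|z|\ge1,\qquad a=Az .$$

Then $u_i=(a_i+\chi\cdot z)/Z$. In the time variable $\tau=1+\int_0^t ds/Z$, the dynamics (RD) read $dz_i/d\tau=z_ia_i$.

## 3. Dynamics

We take the three models from [11] and express each in terms of weights.

**Model I: Intra-species competition.** Here $x_i'=x_i(1+\delta u_i)/(1+\delta u)$. Dividing by the equation for $x_o$ gives

$$z_i'=z_i(1+ha_i),\qquad 1/h=Z/\delta+\chi\cdot z.\tag{I}$$

**Model II: Pairwise proportional imitation.** Here $x_i'=x_i+\delta x_i(u_i-u)$, so

$$z_i'=z_i(1+ha_i),\qquad 1/h=Z/\delta-x\cdot a.\tag{II}$$

**Model III: Learning with exponential weights.** Here $x_i'\propto x_ie^{\delta u_i}$, so

$$z_i'=z_ie^{ha_i},\qquad 1/h=Z/\delta.\tag{III}$$

More generally, a *fitness map* is a function $\psi$ of class $C^3$ near $0$ with $\psi(0)=\psi'(0)=1$. It defines the model $x_i'\propto x_i\psi(\delta u_i)$, whose continuous-time limit is again (RD). We use this model only when $\chi=0$, in which case $h=\delta/Z$.

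All these models thus take the form $z_i'=z_i\psi(ha_i)$, and we set $\tau=1+\sum h$. For small $\delta$,

$$\frac{\delta}{2Z}\le h\le\frac{2\delta}{Z},\tag{1}$$

so $hz_i$ and $ha_i$ are $O(\delta)$ uniformly over all states. We always take $\delta$ so small that $1/2\le(\log\psi)'\le2$ on the relevant range and no weight changes by a factor larger than $\sqrt2$ in one step. In particular, the models are well defined.

We allow negative payoffs. Adding a constant $m>0$ to $M$ only replaces $\delta$ by $\delta/(1+\delta m)$ in Model I, and does not affect (RD) or Models II and III. The games in Theorems 1–3 can therefore be shifted to have positive payoffs.

## 4. Analysis and results

We call (RD) *dynamics* $0$, and Models I, II, III *dynamics* $1,2,3$. The exceptional sets $\Sigma_1,\Sigma_2,\Sigma_3$ below are affine subspaces of codimension two that do not depend on $\delta$, and $\Sigma_0=\varnothing$.

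**Theorem 1.** *For any $\pi_0,\dots,\pi_3\in\mathbb R$, there are a symmetric $20\times20$ game, distinct pure Nash equilibria $e_0,\dots,e_3$ with payoffs $\pi_0,\dots,\pi_3$, and $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$:*

- *Under (RD), every interior trajectory converges to $e_0$.*
- *Under Model I, every interior trajectory starting outside $\Sigma_1$ converges to $e_1$.*
- *Under Model II, every interior trajectory starting outside $\Sigma_2$ converges to $e_2$.*
- *Under Model III, every interior trajectory starting outside $\Sigma_3$ converges to $e_3$.*

*The remaining interior trajectories converge to $e_0$.*

**Theorem 2.** *Let $G_0,\dots,G_3$ be payoff matrices of any sizes, possibly empty, with $G_1$ and $G_2$ zero-sum, and let $\varepsilon>0$. There is a symmetric game with $16$ auxiliary strategies and four blocks, where block $k$ consists of the strategies of $G_k$ and one further strategy (its anchor), such that the following holds for all small $\delta$ and each $k$.*

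1. *Under dynamics $k$, the share of block $k$ tends to $1$ from every interior state outside $\Sigma_k$. From interior states in $\Sigma_k$, the share of block $0$ tends to $1$.*
2. *In the first case, if $G_k$ is nonempty, the share of its anchor is eventually at most $\varepsilon$. The relative frequencies within $G_k$ follow dynamics $k$ of the game $G_k$, with a variable step size (or speed) bounded away from zero.*

**Definition 1** (Li–Yorke chaos [16]). Two states are *scrambled* under a map $F$ if the distance between their images under $F^n$ has lower limit zero and positive upper limit. The map is *Li–Yorke chaotic* if there is an uncountable set of pairwise scrambled states.

**Theorem 3.** *Let $\mathcal S$ be any subset of Models I, II, III. There is a symmetric game in which (RD) converges to the same Nash equilibrium from every interior state and, for all small $\delta$:*

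1. *Each model outside $\mathcal S$ converges to a Nash equilibrium from every interior state.*
2. *Each model in $\mathcal S$ is Li–Yorke chaotic, with a scrambled set of interior states. From almost every initial state, neither its trajectory nor the time average of its trajectory converges.*

**Theorem 4.** *There is a symmetric $14\times14$ game with pure Nash equilibria $e_0\neq e_1$ such that (RD) converges to $e_0$ from every interior state, while for every fitness map $\psi$ and every $\delta\le\delta_0(\psi)$, the model $x_i'\propto x_i\psi(\delta u_i)$ converges to $e_1$ from almost every state.*

### 4.1. Skeleton of the proof

We name each strategy after its weight. The auxiliary strategies are $o,\kappa,y_1,\dots,y_4,v_1,v_2,v_3,\ell,N,b,f,r_1,r_2,r_3$. The anchors are $\xi_0,\dots,\xi_3$, and $p^k$ is the vector of weights of the strategies of $G_k$.

For $y\in\mathbb R^4$, put $X=y_1-y_3$, $Y=y_2-y_4$, $D=y_1-y_2+y_3-y_4$, and

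$$By=(\mu X-Y-D,\;\;X+\mu Y+D,\;\;-\mu X+Y-D,\;\;-X-\mu Y+D).$$

For $r\in\mathbb R^3$, let $(Pr)_i=r_{i-1}-r_{i+1}$, with indices modulo $3$. Thus $P$ is Rock–Paper–Scissors. With the abbreviations

$$\sigma=1-y_3,\qquad L=|r|-1,\qquad g=2a_{v_2}-a_{v_1},$$

the auxiliary growth rates are $a_o=0$ and

$$
\begin{aligned}
a_\kappa&=-\kappa, & a_{v_1}&=\sigma+1-v_1, & a_\ell&=a_{v_3}+0.5\,\kappa,\\
a_{y_i}&=\sigma+(By)_i-(By)_1, & a_{v_2}&=K(1+v_1-v_2), & a_N&=0.55\,\kappa,\\
a_{r_i}&=(Pr)_i-L, & a_{v_3}&=K_1(R-g-v_3), & a_b&=N-\ell-b,\\
a_f&=v_1-1-f-2\kappa .
\end{aligned}
$$

The growth rates in the blocks are

$$
\begin{aligned}
a_{\xi_0}&=0.7\,\kappa-\sigma-L, & a_{\xi_1}&=0.6\,\kappa-L,\\
a_{\xi_2}&=0.65\,\kappa-L-f, & a_{\xi_3}&=0.6\,\kappa-\sigma,
\end{aligned}
$$

$$a_{p^k_j}=a_{\xi_k}+(G_kp^k)_j+\Lambda\,(J\xi_k-|p^k|).$$

Constant terms are read as multiples of $z_o=1$, so these are linear forms in $z$ and they define $A$. We set $\chi_\ell=1$, $\chi_j=\pi_k$ for $j$ in block $k$, and $\chi_j=0$ otherwise.

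Take $J=4/\varepsilon$, and take $\Lambda>0$ larger than twice the absolute value of every entry of the $G_k$. The remaining parameters are chosen below in the order $\mu,K,R,K_1,\delta_0$. The exceptional sets are

$$\Sigma_1=\Sigma_2=\{y_1=y_3,\ y_2=y_4\},\qquad \Sigma_3=\{r_1=r_2=r_3\}.$$

They are invariant under all four dynamics. If $G_k$ is empty, the column of $A$ belonging to $\xi_k$ vanishes, so the vertex $e_k$ of that anchor is a Nash equilibrium with payoff $\pi_k$. Theorem 1 is therefore the case in which all $G_k$ are empty.

The mechanism is as follows. The clock $\kappa$ decays like $1/\tau$ and makes the anchors grow like powers of $\tau$, with $\xi_0$ the fastest. The terms $\sigma$, $L$ and $f$ are penalties whose cumulative effect is bounded under (RD).

- Under Models I and II, the oscillation of $\sigma$ eliminates blocks $0$ and $3$.
- Under Model I, the step $h$ also oscillates, through $\ell$. This makes $\sum hf$ diverge and eliminates block $2$. Under Model II, the ballast $b$ cancels the influence of $\ell$ on $h$.
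- Under Model III, the sum $\sum hL$ diverges and eliminates blocks $0$, $1$ and $2$.

The auxiliary shares vanish in every case, but slowly enough for these effects to accumulate.

### 4.2. Auxiliary results

We repeatedly use the following *trapping* argument. Let $\varrho$ be a ratio of two sums of weights; a single weight is its own ratio to $z_o$. If every growth rate in the numerator is at least $\gamma\ge0$ below every growth rate in the denominator, then $\Delta\log\varrho\le-h\gamma/2$. Suppose this holds whenever $\varrho\ge\varrho_+$. Then $\varrho$ never exceeds the larger of its initial value and $2\varrho_+$. If moreover $\gamma>0$ and $\tau\to\infty$, then eventually $\varrho\le2\varrho_+$. Lower bounds are obtained symmetrically.

Lemmas 1 and 2 apply to every update $z_i'=z_i\psi(ha_i)$ satisfying (1). They also apply to (RD), with integrals in place of sums and without discretization errors. A constant is *universal* if it depends only on $\mu$.

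**Lemma 1.** *Let $\mu>0$ be small enough, let $K,K_1>0$, and let $R$ be large enough in terms of $\mu$ and $K$. For small $\delta$, every interior trajectory has the following properties.*

*(a) $\tau\to\infty$. The weights $\kappa,y_i,v_i,f,r_i$ are bounded, and $|r|\gtrsim1$, $b\lesssim N$, and $|p^k|\asymp\xi_k$ for nonempty $G_k$.*

*(b) Eventually $y_i,v_1,v_2$ lie between positive universal constants, and $1/4\le v_3\le6R$.*

*(c) Outside $\Sigma_1$, the quantity $(y_1-y_3)^2+(y_2-y_4)^2$ eventually exceeds a positive universal constant.*

*Proof.* Let $q=y/|y|$. In this proof $X,Y,D$ are evaluated at $q$. Put $\rho^2=X^2+Y^2$ and $\bar u=q\cdot Bq=\mu\rho^2-D^2$. Expanding $\psi$ around the term common to all $ha_{y_i}$ gives

$$q_i'=q_i\big[1+\eta\,((Bq)_i-\bar u)+O(\eta^2)\big],\qquad \tfrac12h|y|\le\eta\le2h|y|\le4\delta,\tag{2}$$

uniformly over all states. This is a discretization of the replicator dynamics of $B$, which read

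$$
\begin{aligned}
\dot X&=\tfrac12(1+D)(\mu X-Y)-(D+\bar u)X,\\
\dot Y&=\tfrac12(1-D)(X+\mu Y)+(D-\bar u)Y,\\
\dot D&=\mu(X^2-Y^2)-2XY-(1+\bar u)D.
\end{aligned}\tag{3}
$$

Since $\sum_i(Bq)_i=0$, the function $V=\sum_i\log q_i$ satisfies

$$\Delta V=4\eta(D^2-\mu\rho^2)+O(\eta^2).$$

Suppose first that $\mu=0$. A solution of (3) with $D\equiv0$ on $[0,1]$ satisfies $\dot X=-Y/2$, $\dot Y=X/2$ and $XY\equiv0$, so it is the barycenter. By compactness, $\int_0^1D^2$ has a positive lower bound over all solutions that start on the boundary of the simplex.

Now use continuous dependence and the convergence of the scheme (2). For small $\mu$ and $\delta$, the function $V$ gains a fixed positive amount over every stretch of steps that starts in a fixed neighborhood of the boundary and has $\sum\eta\in[1,2]$. Over any stretch of this length, $V$ loses at most a fixed amount. Hence $V$ is bounded below, and if $\sum\eta=\infty$ it eventually exceeds a universal constant.

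It follows that $y_i\asymp y_1$. Since $a_{y_1}=1-y_3$, trapping gives $y_1\asymp1$. Since $a_{v_1}-a_{y_1}=1-v_1$, it also gives $v_1/y_1\asymp1$. It then gives $v_2\asymp1$ and upper bounds for $v_3$, $f$ and $b/N$. The clock $\kappa$ decreases. From $a_{r_i}=1-r_i-2r_{i+1}$ we get $r_i\lesssim1$ and $|r|\gtrsim1$. Finally,

$$\Lambda\big(J\xi_k-\tfrac32|p^k|\big)\le a_{p_j^k}-a_{\xi_k}\le\Lambda\big(J\xi_k-\tfrac12|p^k|\big)\tag{4}$$

yields $|p^k|\asymp\xi_k$.

The growth rates of $\ell$, $N$ and the anchors are now bounded. If $\tau$ were bounded, then $Z$ would be bounded, and (1) would force $\tau\to\infty$. This proves (a).

Consequently $\sum\eta=\infty$, and the same trapping arguments give universal eventual bounds for $y_i,v_1,v_2$. These bound $|g|$ in terms of $\mu$ and $K$. Choosing $R$ to exceed this bound by $1$ traps $v_3$ as stated in (b).

For (c), note that the update (2) commutes with the simultaneous swap $1\leftrightarrow3$, $2\leftrightarrow4$. The $X$ and $Y$ components of its error term therefore vanish when $\rho=0$, and they are $O(\eta^2\rho)$. In particular $\rho'=\rho\,(1+O(\eta))$, so $\rho$ stays positive. Eventually $1-D^2$ exceeds a positive universal constant, and then (3) gives

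$$
\begin{aligned}
\Delta\log\rho&\ge\eta\,(\mu/2-C|D|-C\rho^2)+O(\eta^2),\\
\Delta|D|&\le\eta\,(-c|D|+C\rho^2)+O(\eta^2),
\end{aligned}
$$

with universal $c,C$. For small $\delta$, the function $\log\rho-(C/c)|D|$ thus gains at least $\eta\mu/4$ whenever $\rho$ is below a universal threshold. It differs from $\log\rho$ by at most $C/c$ and changes by at most $1$ per step. Together with (b), this proves (c). ∎

**Lemma 2.** *Put $\Pi=\ell/v_3$. Then*

$$\kappa\asymp\tau^{-1},\qquad \sum h\kappa=\log\tau+O(1),\qquad N\asymp\tau^{0.55},\qquad \Pi\asymp\tau^{0.5},$$

*and $\sum(h^3+h^2\kappa)$ is bounded. The total auxiliary weight is $O(\tau^{0.55})$.*

*Proof.* We have $\Delta(1/\kappa)\asymp h$, so $\kappa\asymp1/\tau$ and $\sum h^2\kappa^2$ is bounded. The identities $\Delta\log\kappa=-h\kappa+O(h^2\kappa^2)$ and $\Delta\log N=0.55\,h\kappa+O(h^2\kappa^2)$ give the next two claims. By (1), $h\lesssim\tau^{-0.55}$, and hence $\sum(h^3+h^2\kappa)\lesssim\sum h\tau^{-1.1}$ is bounded. Finally, $\Delta\log\Pi=0.5\,h\kappa+O(h^2\kappa)$. The last assertion follows from Lemma 1(a). ∎

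The next lemma produces the two signals on which the construction relies. Define

$$Q=(v_1-1)\,a_{v_1},\qquad E=v_1-\log v_1 .$$

Along (RD) we have $Q=dE/d\tau$, so $Q$ has mean zero. It is nevertheless correlated with $v_3$.

**Lemma 3.** *For suitable $K$ and $K_1$, every discrete-time interior trajectory outside $\Sigma_1$ satisfies, for all large integers $j$,*

$$\sum_{j\le\tau<j+1}h\sigma^2\ge c,\qquad\sum_{j\le\tau<j+1}h\,(R-v_3)\,Q\ge c.$$

*Proof.* The equations $dz_i/d\tau=z_ia_i$ form a closed system for $(y,v_1)$, and also for $(y,v_1,v_2,v_3)$. Call a solution *admissible* if it is defined on $\mathbb R$ and always obeys the bounds of Lemma 1(b,c). Since $h\to0$, the Arzelà–Ascoli theorem shows that any sequence of translates of the trajectory by times $j\to\infty$ has a subsequence converging locally uniformly to an admissible solution. It therefore suffices to bound the corresponding integrals over $[0,1]$ from below, uniformly over admissible solutions.

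We first show that neither $\sigma$ nor $Q$ vanishes identically on $[0,1]$. By analyticity, it would then vanish on $\mathbb R$. If $Q\equiv0$, then $v_1$ is constant, so $\sigma=v_1-1$ is constant. Since $\sigma$ is the derivative of the bounded function $\log y_1$, this forces $\sigma\equiv0$.

If $\sigma\equiv0$, then $y_1$ and $y_3$ are constant. Thus $X=y_1-y_3$ is constant, and $a_{y_3}=0$ gives $Y=\mu X$. The bounded function $\log(y_2/y_4)$ then has constant derivative $2(1+\mu^2)X$. Hence $X=Y=0$, contrary to admissibility.

By compactness, $\int_0^1\sigma^2$ and $\int_0^1Q^2$ exceed a positive universal constant. This proves the first inequality.

For the second, we use an elementary fact. If $w$ and $\phi$ are bounded on $\mathbb R$ and $\dot w=-\lambda(\tau)(w-\phi)$ with $\lambda\ge\lambda_0>0$, then variation of constants gives

$$\sup|w|\le\sup|\phi|,\qquad\sup|w-\phi|\le\sup|\dot\phi|/\lambda_0.\tag{5}$$

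The function $w=a_{v_2}$ satisfies this equation with $\lambda=Kv_2$ and $\phi=\dot v_1/v_2$. By the first bound in (5), $a_{v_2}$ is universally bounded. Therefore $v_2=1+v_1+O(1/K)$, and $\dot\phi=\ddot v_1/v_2-\phi\,a_{v_2}$ is universally bounded. The second bound now gives $a_{v_2}=\dot v_1/(1+v_1)+O(1/K)$, whence

$$g=\frac{2\dot v_1}{1+v_1}-\frac{\dot v_1}{v_1}+O(1/K)=\frac{Q}{1+v_1}+O(1/K),$$

with universal implied constants.

Next apply (5) to $w=v_3$, with $\lambda=K_1v_3$ and $\phi=R-g$. Since $\dot g$ is bounded independently of $K_1$, we can choose $K_1$, depending on $K$, so that $|R-v_3-g|\le1/K$. Then

$$\int_0^1(R-v_3)\,Q=\int_0^1\frac{Q^2}{1+v_1}+O(1/K),$$

which has a positive lower bound once $K$ is large. ∎

### 4.3. Game dynamics under (RD)

The integral $\int\sigma\,d\tau$ is an increment of $\log y_1$, so it is bounded. Since $dL/d\tau=-|r|L$, the integral $\int|L|\,d\tau$ is bounded too. By Lemma 2, $\xi_0\asymp\tau^{0.7}$, while all weights outside block $0$ are $O(\tau^{0.65})$. The share of block $0$ therefore tends to $1$ from every interior state.

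### 4.4. Game dynamics under Models I and II

**Step 1: blocks 0 and 3.** Because $r\cdot Pr=0$, both models satisfy $L'=(1-h|r|)L$ exactly. So $L\to0$, the sum $\sum h|L|$ is bounded, and

$$\xi_1\asymp\tau^{0.6},\qquad\xi_2\lesssim\tau^{0.65}\exp\Big(-\sum hf\Big).\tag{6}$$

If $\sum hf$ is bounded, then moreover $\xi_2\asymp\tau^{0.65}$.

In one step, the product $\xi_0y_1$ is multiplied by

$$(1+ha_{\xi_0})(1+h\sigma)=1+0.7\,h\kappa-h^2\sigma^2+O(h^2\kappa+h|L|),$$

and a similar formula holds for $\xi_3y_1$. Writing $U=\sum h^2\sigma^2$, we obtain from Lemma 2 that

$$\xi_0\asymp\tau^{0.7}e^{-U},\qquad\xi_3\asymp\tau^{0.6}e^{-U}.$$

On $\Sigma_1$ we have $\sigma=1-y_1$ and $\sigma'=(1-hy_1)\sigma$. There $U$ is bounded, and the share of block $0$ tends to $1$.

From now on, assume that the initial state is outside $\Sigma_1$. The estimates above give $Z\lesssim\tau^{0.7}$, hence $h\gtrsim\tau^{-0.7}$, and Lemma 3 yields $U\gtrsim\tau^{0.3}$. The weights in blocks $0$ and $3$ thus tend to zero, and $Z\lesssim\tau^{0.65}$.

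**Step 2: the step size.** Since $\ell/N\to0$ and $N\to\infty$, trapping gives $b\gtrsim N$. Furthermore,

$$a_b'=(1-hb)\,a_b+h(Na_N-\ell a_\ell)=(1-hb)\,a_b+O(hb).$$

So $a_b$ is bounded, which means that $\ell+b=N+O(1)$.

For $k=1,2$ with $G_k$ nonempty, put $d_k=J\xi_k-|p^k|$. As $G_k$ is zero-sum,

$$d_k'=(1+ha_{\xi_k}-h\Lambda|p^k|)\,d_k .$$

Here $a_{\xi_k}$ is bounded and $|p^k|\gtrsim|d_k|$, so $|d_k|$ cannot increase when it is large. Thus

$$|p^k|=J\xi_k+O(1).\tag{7}$$

All growth rates are now bounded, and so is $x\cdot a$. Also $Z=2N+J_1\xi_1+J_2\xi_2+O(1)$, where $J_k=1$ if $G_k$ is empty and $J_k=1+J$ otherwise. Substituting this and $\ell=R\Pi-\Pi(R-v_3)$ into (I) and (II) gives

$$\frac1h=W-\iota\,\Pi\,(R-v_3)+O(1),\tag{8}$$

where $\iota=1$ for Model I, $\iota=0$ for Model II, and

$$W=\frac{2N}{\delta}+\iota R\,\Pi+\sum_{k=1,2}\Big(\frac1\delta+\iota\pi_k\Big)J_k\xi_k .$$

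The coefficients of $W$ are nonnegative for small $\delta$. Since $\Pi=o(N)$, we have $hW\to1$.

**Step 3: cancellation at second order.** By (8),

$$h^2Q=\frac{hQ}{W}+\iota\,\frac{h\Pi}{W}\cdot h(R-v_3)Q+O(h^3).\tag{9}$$

We claim that the first term on the right has bounded partial sums. Each of $N,\Pi,\xi_1,\xi_2$ grows by a factor at most $1+Ch(\kappa+|L|)$ per step. The total decrease of $1/W$ is therefore at most $C\sum h^2(\kappa+|L|)$, which is finite. Being bounded, $1/W$ has bounded variation. Since $hQ=\Delta E+O(h^2)$ and $E$ is bounded, summation by parts proves the claim.

Next, the relation $a_f+a_{v_1}=\sigma-f-2\kappa$ gives the identity

$$(1+ha_f)(1+ha_{v_1})=1+h\sigma+h^2Q-h(f+2\kappa)(1+ha_{v_1}).$$

Dividing by $1+h\sigma$ and taking logarithms, we find

$$\Delta\log\frac{fv_1}{y_1}=h^2Q-h(f+2\kappa)(1+O(h))+O(h^3).\tag{10}$$

**Step 4: Model II.** By (9), $\sum h^2Q$ is bounded. Summing (10) and using Lemma 2 gives $f\lesssim\tau^{-2}$. So $\sum hf$ is bounded and $\xi_2\asymp\tau^{0.65}$, while all weights outside block $2$ are $O(\tau^{0.6})$. The share of block $2$ tends to $1$.

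**Step 5: Model I.** For any $\gamma>0$, the right side of (10) is eventually at most $-h\gamma/2$ whenever $f\ge\gamma$. Since $v_1/y_1\asymp1$, it follows that $f\to0$.

As $\kappa$, $L$ and $f$ all tend to zero and $hW\to1$, the factor $h\Pi/W$ varies by a ratio $1+o(1)$ on the window $j\le\tau<j+1$. Its size is at least $c\,\tau^{0.5-2\cdot0.65}=c\,\tau^{-0.8}$. Lemma 3 and (9) now give

$$\sum h^2Q\gtrsim\tau^{0.2}.$$

The ratio $fv_1/y_1$ is bounded above, so summing (10) forces $\sum hf\gtrsim\tau^{0.2}$. By (6), $\xi_2\to0$. Thus $\xi_1\asymp\tau^{0.6}$, while all weights outside block $1$ are $O(\tau^{0.55})$. The share of block $1$ tends to $1$.

### 4.5. Game dynamics under Model III

Now $\Delta\log z_i=ha_i$ exactly, so $\sum h\sigma$ is bounded. Let $q=r/|r|$ and $H=-\log(q_1q_2q_3)$. From $\Delta\log(r_1r_2r_3)=-3hL$ and $|r|\asymp1$ we get $\sum hL=H/3+O(1)$. Consequently,

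$$\xi_3\asymp\tau^{0.6},\qquad\xi_0\asymp\tau^{0.7}e^{-H/3},\qquad\xi_1,\xi_2\lesssim\tau^{0.65}e^{-H/3}.\tag{11}$$

In particular $h\gtrsim\tau^{-0.7}$. On $\Sigma_3$, the function $H$ is constant and the share of block $0$ tends to $1$.

Outside $\Sigma_3$, we show that $H\gtrsim\tau^{0.15}$. Put $\eta=h|r|\asymp h$. Since $\sum_i(Pq)_i=q\cdot Pq=0$,

$$\Delta H=3\log\sum_iq_ie^{\eta(Pq)_i}\ge c\,h^2\sum_iq_i(Pq)_i^2 .\tag{12}$$

So $H$ is nondecreasing, and $q$ stays away from the barycenter. The last sum in (12) vanishes only at the barycenter and at the vertices. Along the trajectory it is therefore at least $c$ whenever $\max_iq_i\le0.95$.

Fix a step with $\tau=T$, and let $H_*$ be the largest value of $H$ up to that step. While $q_i>0.9$, the quantity $\log(q_{i+1}/q_i)$ lies in $[-H_*,0]$ and gains $\eta(1-3q_{i-1})\ge0.7\eta$ per step. Each such visit thus lasts $O(H_*)$ in the time $\tau$. When it ends, $\max_iq_i\le0.9$, and this maximum stays below $0.95$ for a time at least $c$.

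By (12), $H$ therefore gains at least $cT^{-0.7}$ on every subinterval of $[1,T]$ of length $CH_*$. Hence

$$H_*\ge cT^{-0.7}\Big\lfloor\frac{T-1}{CH_*}\Big\rfloor,$$

which gives $H_*\gtrsim T^{0.15}$. By (11), all weights outside block $3$ are $O(\tau^{0.55})$, and the share of block $3$ tends to $1$.

**Proof of Theorems 1 and 2.** Sections 4.3–4.5 prove Theorem 2(1), and with it Theorem 1. They also show that, under dynamics $k$ and outside $\Sigma_k$, the share outside block $k$ is $O(\tau^{-0.05})$.

Since $\xi_k\to\infty$, trapping with (4) gives $|p^k|\ge J\xi_k/4=\xi_k/\varepsilon$ eventually. Let $q=p^k/|p^k|$. Under (RD), $q$ follows the replicator dynamics of $G_k$ at speed $|p^k|/Z$. Under Model III,

$$q_j'\propto q_je^{\eta(G_kq)_j},\qquad\eta=h|p^k|.\tag{13}$$

Under Models I and II,

$$q_j'=q_j\big(1+\eta(G_kq)_j\big),\qquad\eta=\frac{h|p^k|}{1+h(a_{\xi_k}+\Lambda d_k)},\tag{14}$$

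which is the common form of these two models in a zero-sum game. In every case the speed or step is bounded away from zero, because $|p^k|\asymp Z$. ∎

### 4.6. Proof of Theorem 3

Apply Theorem 2 with $G_0$ empty, and with $G_k$ empty for the models outside $\mathcal S$. This gives the convergence statements. For a model $k$ in $\mathcal S$, take $G_k=P$ if $k=1,2$, and $(G_3q)_j=q_{j-1}-2q_{j+1}$ if $k=3$.

Fix such a $k$, and an interior initial state outside $\Sigma_k$ at which $q=p^k/|p^k|$ is not the barycenter. Let $\mathcal C$ be the closed curve of initial states obtained by moving $q$ along its level set of $q_1q_2q_3$, keeping $|p^k|$ and all other weights fixed.

The preceding estimates are uniform on $\mathcal C$. Under Models I and II, neither $h$, nor $|p^k|$, nor any weight outside $G_k$ depends on $q$. Under Model III, the estimates used in Section 4.5 depend on $p^k$ only through (1), (4) and the initial value of $|p^k|$. All estimates below are likewise uniform on $\mathcal C$.

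**Step 1: the orbit is usually near a vertex.** Let $\lambda=-\log(q_1q_2q_3)$. From (14) we get $\Delta\lambda\ge c\eta^2\|Pq\|^2$. From (13) and Jensen's inequality we get

$$\Delta\lambda\ge\eta\,[1-3(q_1q_2+q_2q_3+q_3q_1)].$$

Both bounds are positive except at the barycenter. So $\lambda$ increases, $q$ stays away from the barycenter, and $\Delta\lambda\ge c$.

The smallest coordinate at step $n$, say $q_{i-1}$, is therefore exponentially small in $n$, and it remains so throughout an interval $[n,(1+c)n]$. On this interval $\log(q_{i+1}/q_i)$ gains at least a positive constant per step, so the sum of $1-\max_jq_j$ over the interval is $O(1)$. Its sum over the first $n$ steps is thus $O(\log n)$.

**Step 2: the step is nearly constant.** Put $\zeta=|p^k|/(J\xi_k)$. Under Models I and II, (7) gives $\zeta=1+O(\tau^{-0.6})$. Under Model III,

$$\Delta\log\zeta=h\Lambda J\xi_3(1-\zeta)+\log\sum_jq_je^{\eta(G_3q)_j}.$$

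Since $h\xi_3\gtrsim1$ and $\zeta\asymp1$, for small $\delta$ this implies

$$|\log\zeta'|\le(1-c)|\log\zeta|+C(1-\max_jq_j).\tag{15}$$

The bound $h\gtrsim1/\tau$ gives $\tau\gtrsim n^{1/2}$. By (13) and (14), there is consequently a constant $\eta_*>0$ such that $\eta=\eta_*+O(|\zeta-1|+n^{-1/40})$. The errors

$$\omega_n=(1-\max_jq_j)+|\eta-\eta_*|$$

therefore have partial sums $O(n^{39/40})$. By summation by parts, $\sum\omega_n/n$ converges uniformly on $\mathcal C$.

**Step 3: an asymptotic phase.** Let $i$ index a largest coordinate of $q$, and put $s_\pm=\log(q_i/q_{i\pm1})\ge0$. With $i$ held fixed during a step,

$$\Delta s_+=-\beta+O(\omega_n),\qquad\Delta s_-=\alpha+O(\omega_n),\qquad\Delta\lambda=\alpha-\beta+O(\omega_n).$$

Here $(\alpha,\beta)=(-\log(1-\eta_*),\log(1+\eta_*))$ in case (14), and $(\alpha,\beta)=(2\eta_*,\eta_*)$ in case (13). In both cases $\nu=\alpha/\beta>1$, and

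$$s_++s_-=\lambda+O(1)=(\alpha-\beta)n+o(n).$$

Define

$$\Phi(q)=\log_\nu(\alpha s_++\beta s_-)-i\pmod 3 .$$

When two coordinates tie for the maximum, both choices of $i$ give the same value. Thus $\Phi$ is continuous away from the barycenter. Near the $n$-th iterate it is Lipschitz in $\log q$ with constant $O(1/n)$.

If $i$ does not change in a step, then $\alpha s_++\beta s_-$ changes by $O(\omega_n)$. If $i$ changes, then $\omega_n\ge c$. In both cases $\Delta\Phi=O(\omega_n/n)$. So $\Phi$ converges along orbits, uniformly on $\mathcal C$, to a continuous function $\varphi\colon\mathcal C\to\mathbb R/3\mathbb Z$. A cyclic relabeling of $G_k$ preserves $\mathcal C$ and shifts $\varphi$ by one unit. As $\mathcal C$ is connected, $\varphi(\mathcal C)$ contains an arc.

**Step 4: scrambling.** Write $\alpha s_++\beta s_-=\beta(s_++s_-)\nu^t$ with $t\in[0,1]$, and let $\vartheta_n=\log_\nu(\beta(\alpha-\beta)n)$. Then

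$$i-t\equiv\vartheta_n-\varphi+o(1)\pmod3 .$$

Consider a sequence of steps along which $\vartheta_n-\varphi$ converges modulo $3$ to a point of $(j-1,j)$. Eventually $i=j$ and $t$ stays away from $0$ and $1$. Hence $s_\pm\to\infty$, and $q$ tends to the $j$-th vertex. The same holds at any fixed number of preceding steps, so $\zeta\to1$ by (7) or (15). The state therefore tends to the point $x^j$ that puts mass $J/(1+J)$ on the $j$-th strategy of $G_k$ and the rest on the anchor.

Since $\vartheta_n\to\infty$ with vanishing increments, every residue modulo $3$ is a limit point of $\vartheta_n$. Take two initial states whose phases are at distance strictly between $0$ and $1$. Along one subsequence their orbits approach the same point $x^j$, and along another they approach different ones. They are thus scrambled. Choosing one initial state for each phase in a short arc gives an uncountable scrambled set.

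Finally, for each $j$, the orbit stays arbitrarily close to $x^j$ on infinitely many intervals $[n,(1+c)n]$. A limit of the orbit, or of its time average, would have to equal all three points $x^j$. Neither limit exists. ∎

### 4.7. Proof of Theorem 4

Keep the nine strategies $o,\kappa,y_i,r_i$, take $\chi=0$, and add five strategies with growth rates

$$a_{f_j}=s_j-f_j-2\kappa\quad(j=1,2,3),\qquad(s_1,s_2,s_3)=(\sigma/2,\,-\sigma,\,L),$$

$$a_{\xi_0}=0.7\,\kappa-f_1-f_2-f_3,\qquad a_{\xi_1}=0.6\,\kappa .$$

The vertices $e_0,e_1$ of the two anchors are Nash equilibria. The parts of Lemmas 1–3 that concern $\kappa,y,r,h$ and $\sigma$ hold with the same proofs, with $\xi_1$ in the role of $N$. By trapping, all weights except $\xi_0$ and $\xi_1$ are bounded.

Under (RD), each $\int s_j\,d\tau$ is bounded. So $f_j\lesssim\tau^{-2}$ and $\xi_0\asymp\tau^{0.7}$, and the state converges to $e_0$.

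In discrete time,

$$\xi_1\asymp\tau^{0.6},\qquad\xi_0\lesssim\tau^{0.7}\exp\Big(-\tfrac12\sum h(f_1+f_2+f_3)\Big).$$

Since $f_j$ is bounded and $\Delta\log f_j\ge\log\psi(hs_j)-2h(f_j+2\kappa)$, we have

$$2\sum hf_j\ge\sum\log\psi(hs_j)-O(\log\tau).$$

It thus suffices to show that, outside $\Sigma_1\cup\Sigma_3$, one of the three sums $\sum\log\psi(hs_j)$ grows at least like a positive power of $\tau$.

Write $\log\psi(t)=t-\theta t^2/2+O(t^3)$. As in Section 4.4, $U=\sum h^2\sigma^2\gtrsim\tau^{0.3}$. Boundedness of $\log y_1$ gives $\sum h\sigma=\theta U/2+O(1)$, and therefore

$$\sum\log\psi(hs_1)=\theta U/8+O(1),\qquad\sum\log\psi(hs_2)=-\theta U+O(1).$$

This settles the case $\theta\ne0$.

If $\theta=0$, then $\Delta\log r_i=ha_{r_i}+O(h^3)$, so $\sum\log\psi(hs_3)=H/3+O(1)$. Moreover,

$$\Delta\log(r_i/r_j)=h(a_{r_i}-a_{r_j})(1+O(h^2)).$$

Let $d$ be the distance from $q=r/|r|$ to the barycenter. Both $a_{r_i}-a_{r_j}$ and the derivatives $\partial H/\partial\log r_i=3q_i-1$ are $O(d)$. So the lower bound (12) holds up to an error $O(h^3d^2)$.

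Near the barycenter that bound is of order $h^2d^2$, so $H$ eventually increases there. The orbit never lands on the barycenter, because $d'=d\,(1+O(\delta))$. Hence it stays away from the barycenter. The errors are summable, so the argument of Section 4.5 again gives $H\gtrsim\tau^{0.15}$. In all cases $\xi_0\to0$, and the state converges to $e_1$. ∎

## 5. Discussion

The limits $\delta\to0$ and $t\to\infty$ do not commute for any of the three models, even in a matrix game in which the replicator dynamics have a single limit from the whole interior. Which equilibrium is reached, what it pays, and whether play converges at all can depend on the microfoundation at every small step size.

The equilibrium $e_0$ attracts every interior orbit of (RD), but it is not asymptotically stable, and our games are not generic. This cannot be avoided. An asymptotically stable equilibrium keeps nearby discrete orbits close when $\delta$ is small [4], and a hyperbolic rest point that attracts an open set is asymptotically stable. Our results show that stability cannot be replaced by global convergence when conclusions about (RD) are transferred to discrete time.

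The separation is slow and becomes visible only over long horizons. The chaos in Theorem 3 comes from a heteroclinic cycle, and we make no claim about topological entropy. We have not minimized the number of strategies, and we do not know whether $G_1$ and $G_2$ in Theorem 2 can be arbitrary. The zero-sum assumption is needed only to separate Model I from Model II.
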